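\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the rate of convergence\\
in the central limit theorem for hierarchical Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a homogeneous hierarchical Laplacian whose coefficient at a ball
$B$ is comparable to $m(B)^{-\delta/2}$, where $m$ is the reference measure
and $\delta\geq1$. Perturb the coefficients by bounded symmetric i.i.d.\
random variables with a bounded density. Bendikov and Cygan estimated the
total variation distance between the normalized arithmetic means of the
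perturbed eigenvalues and the normal law. We give a short self-contained
proof of their theorem, based on Taylor's and Plancherel's formulas. It uses
neither entropy nor a quoted Berry--Esseen theorem, and it treats all
$\delta\geq1$ together. For $\delta=1$ it improves the rate from $N^{-1/2}$
to $N^{-3/2}$, where $N$ is the level of the ball over which the mean is
taken.
\end{abstract}

\section{Introduction}

Hierarchical Laplacians originate in Dyson's model of a one-dimensional
ferromagnet \cite{Dyson}. They act on ultrametric spaces, and their
eigenvalues are explicit sums along the tree of balls, see \cite{BK}.
Bendikov, Grigor'yan, Molchanov and Samorodnitsky \cite{BGMS} introduced
random perturbations of these operators. They proved that the arithmetic
means of the eigenvalues are asymptotically normal when the coefficients
decay fast enough.

For perturbations with a bounded density, Bendikov and Cygan
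\cite[Theorem 3.1]{BC} obtained a rate of convergence in total variation.
They deduce it from the entropic Berry--Esseen theorem of Bobkov, Chistyakov
and G\"{o}tze \cite[Theorem 1.1]{BCG}, which bounds this distance by the third
Lyapunov ratio. The proof of that theorem decomposes the densities at their
quantiles, regroups the summands into blocks, and estimates characteristic
functions along with their derivatives. Its application in \cite{BC} requires
an entropy bound for an infinite tail. In the critical case $\delta=1$ it also
requires a second decomposition, the entropy power inequality and the
Marcinkiewicz--Zygmund inequality.

This note proves the theorem without these tools. The normalized mean is a
weighted sum $\sum c_j\xi_j$ of \emph{symmetric} i.i.d.\ variables, so the
error is governed by $\rho=\sum c_j^4$ rather than by $\sum c_j^3$. All the
rates of \cite[Theorem 3.1]{BC} already follow from a bound of order
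$\rho^{3/4}$. We can therefore compare the densities in $L^2$ and pass to
total variation by a crude truncation. In $L^2$ a single factor of the
characteristic function gives integrability. We use the factor with the
largest weight, so small weights and the infinite tail need no separate
treatment.

The Fourier technique is classical. Comparing products factor by factor, and
separating low from high frequencies, are standard in local limit theorems,
see \cite[Chapters XV and XVI]{Feller} and \cite[Chapter VII]{Petrov}. The
closest recent result known to us is due to Bobkov and G\"{o}tze
\cite[Theorem 1.1]{BG}. For symmetric summands with bounded densities, it
bounds the uniform distance between densities in terms of the fourth Lyapunov
ratio. That bound involves the largest of the suprema of the densities of the
summands, so it does not apply directly to weights which tend to zero. None of
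the results of \cite{BC,BGMS,BCG,BG} is used in our proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Hierarchical lattice.}
We work in the setting of \cite{BC}. The space $(X,d)$ is ultrametric, proper
and non-compact. A group of isometries acts on it transitively and preserves a
Radon measure $m$. The balls of positive measure form a tree $\mathcal{B}$,
whose levels $H_k$ are called horocycles. Here $k\in\mathbb{Z}$ if $X$ is
perfect and $k\geq0$ if $X$ is discrete. Each horocycle is a partition of $X$,
and for $k\geq1$ a ball of $H_k$ is the union of $n_k\geq2$ balls of
$H_{k-1}$. We normalize $m$ so that, for $k\geq 0$, the balls of $H_k$ have
measure
\begin{equation*}
v_k=n_1n_2\cdots n_k,\qquad v_0=1.
\end{equation*}
Thus $v_{k+1}\geq2v_k$. The sequence $(n_k)$ need not be bounded.

\paragraph{Homogeneous hierarchical Laplacian.}
Attach a coefficient $C(B)=C_k>0$ to every $B\in H_k$, with
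$\lambda_0=\sum_{k\geq0}C_k<\infty$. On locally constant functions $u$ of
compact support the hierarchical Laplacian is given by
\begin{equation*}
L_Cu(x)=\sum_{B\in\mathcal{B}:\,x\in B}C(B)
\Big(u(x)-\frac{1}{m(B)}\int_Bu\,dm\Big).
\end{equation*}
Its eigenvalues are the sums $\lambda(B)=\sum_{D\supseteq B}C(D)$ attached to
the non-singleton balls $B$, see \cite{BK}. We use the same notation for all
$B\in\mathcal{B}$.

\paragraph{Random perturbations.}
Take symmetric i.i.d.\ random variables $\varepsilon(B)$, $B\in\mathcal{B}$,
with values in a compact subinterval of $(-1,1)$. Replacing each $C(B)$ by
$C(B)(1+\varepsilon(B))$ turns $\lambda(B)$ into
\begin{equation}\label{eq:eigen}
\lambda(B,\omega)=\lambda_0+\sum_{D\supseteq B}C(D)\,\varepsilon(D,\omega),
\qquad B\in H_0.
\end{equation}

\paragraph{Normal approximation.}
A ball $O\in H_N$, $N\geq1$, contains $v_N$ balls of $H_0$. Writing $\sigma$
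for the standard deviation, put
\begin{equation*}
\overline{\lambda}_O=\frac{1}{v_N}\sum_{B\in H_0:\,B\subseteq O}
\lambda(B,\omega),\qquad
\Lambda_O=\frac{\overline{\lambda}_O-\lambda_0}{\sigma(\overline{\lambda}_O)}.
\end{equation*}
The decay condition on the coefficients is that, for some $\kappa>0$ and
$\delta\geq1$,
\begin{equation}\label{eq:decay}
1/\kappa\leq C_k\,v_k^{\delta/2}\leq\kappa,\qquad k\geq0.
\end{equation}
In \cite{BC} this is written with $\mathsf{diam}(B)$ in place of $m(B)=v_k$,
and the two quantities are identified in the proof.\footnote{They coincide on
non-singleton balls for the canonical ultrametric, see \cite[Section 2]{BBP}.
Such a normalization is necessary, since replacing $d$ by a power of $d$ would
change $\delta$ without changing the operator. The case $k=0$ of
\eqref{eq:decay} can always be ensured by enlarging $\kappa$.}

\paragraph{Metric matters.}
Let $Z$ be a standard normal variable, with law $\mathcal{N}$ and density
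$\phi$. For a random variable $S$ with law $P_S$ and density $q$,
\begin{equation*}
\Vert P_S-\mathcal{N}\Vert_{TV}=2\sup_{E}|P_S(E)-\mathcal{N}(E)|
=2\int_{\mathbb{R}}(\phi-q)_+\,dx,
\end{equation*}
where $E$ runs over the Borel sets. Use the Cauchy--Schwarz inequality on
$[-T,T]$ and the bound $(\phi-q)_+\leq\phi$ elsewhere. This gives, for every
$T>0$,
\begin{equation}\label{eq:trunc}
\Vert P_S-\mathcal{N}\Vert_{TV}\leq
2\sqrt{2T}\,\Vert q-\phi\Vert_2+2\,\mathbb{P}(|Z|>T).
\end{equation}

\paragraph{Bounds for weighted sums.}
The following lemma is the analytic part of the proof.

\begin{lemma}\label{lem:sum}
Let $\xi_1,\xi_2,\ldots$ be bounded symmetric i.i.d.\ random variables with
variance $1$ and a bounded density. Let $c_j>0$ satisfy $\sum_jc_j^2=1$, and
put $\rho=\sum_jc_j^4$. Then $S=\sum_jc_j\xi_j$ has a density $q$, and
\begin{equation*}
\Vert q-\phi\Vert_2\leq A\rho,\qquad
\Vert P_S-\mathcal{N}\Vert_{TV}\leq A\rho^{3/4},
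\end{equation*}
where $A$ depends only on the law of $\xi_1$.
\end{lemma}

\begin{proof}
Let $f(t)=\mathbb{E}\cos(t\xi_1)$ and $g(t)=e^{-t^2/2}$ be the characteristic
functions of $\xi_1$ and $Z$, and let $h=\max\{|f|,g\}$. A bounded density is
square integrable, so $h\in L^2(\mathbb{R})$ by Plancherel's formula. There
are $K,b>0$ such that for all real $t$
\begin{equation}\label{eq:one}
|f(t)-g(t)|\leq Kt^4,\qquad h(t)\leq e^{-b\min\{t^2,1\}}.
\end{equation}
Indeed, by Taylor's formula both $f$ and $g$ equal $1-t^2/2+O(t^4)$. This
gives the first bound, and also the second one in a neighbourhood of $0$.
Outside this neighbourhood $\sup h<1$: since $\xi_1$ has a density, the
continuous function $h$ is less than $1$ for $t\neq0$ and vanishes at
infinity.

As $c_j\to0$, we may assume that $c=c_1$ is the largest weight. Then
$\min\{c_i^2t^2,1\}\geq c_i^2\min\{t^2,c^{-2}\}$ for all $i$. Sum over $i$,
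and note that omitting one term on the left costs at most $1$. By
\eqref{eq:one} we obtain, for every $j$,
\begin{equation}\label{eq:omit}
\prod_{i\neq j}h(c_it)\leq e^{b}\,e^{-b\min\{t^2,\,c^{-2}\}}.
\end{equation}

We compare the characteristic function $F(t)=\prod_if(c_it)$ of $S$ with
$g(t)=\prod_ig(c_it)$. The products
$\prod_{i\leq n}f(c_it)\prod_{i>n}g(c_it)$ equal $g(t)$ for $n=0$ and tend to
$F(t)$ as $n\to\infty$. Summing their increments and using \eqref{eq:one} and
\eqref{eq:omit}, we get
\begin{equation*}
|F(t)-g(t)|\leq\sum_j|f(c_jt)-g(c_jt)|\prod_{i\neq j}h(c_it)
\leq Ke^{b}\rho\,t^4e^{-bt^2},\qquad|t|\leq1/c.
\end{equation*}
For the remaining $t$, inequality \eqref{eq:omit} with $j=1$ gives
\begin{equation*}
|F(t)-g(t)|\leq2\prod_ih(c_it)\leq2e^{b}e^{-b/c^2}h(ct),\qquad|t|>1/c.
\end{equation*}
Hence
\begin{equation*}
\Vert F-g\Vert_2\leq Ke^{b}\Vert t^4e^{-bt^2}\Vert_2\;\rho
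+2e^{b}\Vert h\Vert_2\;c^{-1/2}e^{-b/c^2}.
\end{equation*}
Here $c^{-1/2}e^{-b/c^2}$ is at most a constant times $c^4$, and
$c^4\leq\rho$. The sum $S$ has a bounded density $q$ because $c_1\xi_1$ has
one, so Plancherel's formula yields the first assertion. For the second, take
$T=\rho^{-1/2}$ in \eqref{eq:trunc} and use
$\mathbb{P}(|Z|>T)\leq T^{-2}=\rho\leq\rho^{3/4}$.
\end{proof}

\section{Central limit theorem}

The statement below is \cite[Theorem 3.1]{BC}, with $N^{-3/2}$ in place of
$N^{-1/2}$ when $\delta=1$.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:prelim}, let \eqref{eq:decay} hold with
$\delta\geq1$, and let the law of $\varepsilon(B)$ have a bounded density.
Then for all $N\geq1$ and $O\in H_N$,
\begin{equation*}
\Vert P_{\Lambda_O}-\mathcal{N}\Vert_{TV}\leq
\begin{cases}
A\,N^{-\frac32} & \text{if }\delta=1,\\[2pt]
A\,v_N^{-\frac32\min\{\delta-1,\frac13\}} & \text{if }\delta>1,
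\end{cases}
\end{equation*}
where $A$ depends only on $\kappa$ and the law of $\varepsilon(B)$. Since
$v_N\geq2^N$, the same bound holds with $2^N$ in place of $v_N$, whatever the
sequence $(n_k)$.
\end{theorem}

\begin{proof}
We write $\lesssim$ for inequalities up to a factor depending only on
$\kappa$. Averaging \eqref{eq:eigen} gives the absolutely convergent series
\begin{equation*}
\overline{\lambda}_O-\lambda_0=\sum_Dw_D\,\varepsilon(D),
\qquad w_D=C(D)\,\frac{m(D\cap O)}{m(O)},
\end{equation*}
over the balls $D\in H_k$, $k\geq0$, which meet $O$. For $k\leq N$ there are
$v_N/v_k$ such balls, each of weight $C_kv_k/v_N$. For $k>N$ there is one, of
weight $C_k$. Thus $\Lambda_O$ is a sum as in Lemma \ref{lem:sum}, with
variables $\varepsilon(D)/\sigma(\varepsilon(D))$ and
$\rho=\sum_Dw_D^4\big/\big(\sum_Dw_D^2\big)^2$. By \eqref{eq:decay},
\begin{align*}
\sum_Dw_D^2&\geq\frac{1}{v_N}\sum_{k=0}^NC_k^2v_k
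\gtrsim\frac{1}{v_N}\sum_{k=0}^Nv_k^{1-\delta},\\
\sum_Dw_D^4&=\frac{1}{v_N^3}\sum_{k=0}^NC_k^4v_k^3+\sum_{k>N}C_k^4
\lesssim\frac{1}{v_N^3}\sum_{k=0}^Nv_k^{3-2\delta}.
\end{align*}
In the last step the tail is absorbed by the term $k=N$, because
$v_{k+1}\geq2v_k$ implies $\sum_{k>N}v_k^{-2\delta}\leq v_N^{-2\delta}$.
Therefore
\begin{equation}\label{eq:rho}
\rho\lesssim\Big(\frac{1}{v_N}\sum_{k=0}^Nv_k^{3-2\delta}\Big)
\Big(\sum_{k=0}^Nv_k^{1-\delta}\Big)^{-2}.
\end{equation}

Put $\gamma=\min\{\delta-1,\frac13\}$. For $k\leq N$ we have
$v_k^{3-2\delta}\leq v_k^{1-2\gamma}\leq2^{-(N-k)/3}v_N^{1-2\gamma}$, so the
first factor in \eqref{eq:rho} is $\lesssim v_N^{-2\gamma}$. The second factor
is at most $1$, and equals $(N+1)^{-2}$ when $\delta=1$. Hence
$\rho\lesssim N^{-2}$ for $\delta=1$ and $\rho\lesssim v_N^{-2\gamma}$ for
$\delta>1$. Lemma \ref{lem:sum} completes the proof.
\end{proof}

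\begin{remark}\upshape
The value $\delta=4/3$ needs no special care above. At this value each of the
levels $0,\ldots,N$ contributes an amount of order $v_N^{-2}$ to
$\sum_Dw_D^3$, while $\sum_Dw_D^2$ is of order $v_N^{-1}$. The third Lyapunov
ratio is then of order $Nv_N^{-1/2}$, so a bound by that ratio alone would
miss the stated rate by a factor $N$.
\end{remark}

\begin{remark}\upshape
The exponent $3/4$ was chosen only because it suffices for the theorem. Insert
the $L^2$ bound of Lemma \ref{lem:sum} and the estimate
$\mathbb{P}(|Z|>T)\leq2e^{-T^2/2}$ in \eqref{eq:trunc}. Under the assumptions
of Theorem \ref{thm:main} this gives
\begin{equation}\label{eq:sharper}
\Vert P_{\Lambda_O}-\mathcal{N}\Vert_{TV}\leq
A\big(\sqrt{T}\,\rho+e^{-T^2/2}\big),\qquad T>0,
\end{equation}
where $A$ depends only on the law of $\varepsilon(B)$. The choice
$T^2=2\log(e/\rho)$ yields a bound of order $\rho\log^{1/4}(e/\rho)$.
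\end{remark}

\section{An example}

Let $X=\mathbb{Q}_p$, and let $L_C=\mathcal{D}^\alpha$ be the $p$-adic
fractional derivative of order $\alpha\geq1/2$. Perturb it as in Section
\ref{sec:prelim}, by variables with a bounded density. Here $v_k=p^k$ and
$C_k=(p^\alpha-1)p^{-\alpha k}$, so \eqref{eq:decay} holds with
$\delta=2\alpha$ and both sums in \eqref{eq:rho} are geometric. Apply
\eqref{eq:sharper} with $T^2=4\log(N+1)$ if $\alpha=1/2$, and with
$T^2=2N\log p$ otherwise. For $N\geq1$ and $O\in H_N$ we obtain
\begin{equation*}
\Vert P_{\Lambda_O}-\mathcal{N}\Vert_{TV}\leq
\begin{cases}
A\,N^{-2}\log^{1/4}(N+1) & \text{if }\alpha=1/2,\\
A\,N^{1/4}p^{-(4\alpha-2)N} & \text{if }1/2<\alpha<3/4,\\
A\,N^{5/4}p^{-N} & \text{if }\alpha=3/4,\\
A\,N^{1/4}p^{-N} & \text{if }\alpha>3/4,
\end{cases}
\end{equation*}
where $A$ depends on $p$, $\alpha$ and the law of $\varepsilon(B)$. The
restriction on $\alpha$ cannot be removed: for $0<\alpha<1/2$ the limit law is
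not Gaussian, see \cite[Theorem 4.1]{BC}.

\end{document}
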